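# OPTIMAL LEARNING-AUGMENTED ONLINE SCHEDULING UNDER RANDOM ARRIVALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider online makespan minimization on $m$ identical machines, where every job comes with an untrusted predicted machine. Recent work shows that $(1+\varepsilon)$-consistency costs robustness $\Theta(1/\varepsilon)$ when $m$ is large. We prove that this cost drops exponentially if consistency is measured under a uniformly random arrival order, while robustness is still required in every order. For all $m\ge \mathrm{poly}(1/\varepsilon)$, the optimal robustness is
$$\Theta\!\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right).$$
The algorithm is deterministic, never moves a job, allows arbitrary processing times, and knows neither the number of jobs nor the optimal makespan. The matching lower bound covers randomized algorithms. We also show that the improvement needs polynomially many machines, and that it disappears when jobs can be rejected or machines have different speeds.

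## 1 INTRODUCTION

In online makespan minimization, jobs must be placed on identical machines as they arrive, and the goal is to keep the largest load small (Graham, 1966). No online algorithm comes arbitrarily close to the offline optimum, even when the jobs arrive in random order (Albers & Janke, 2020; 2021).

Predictions offer a way past this limit. A learning-augmented algorithm should be *consistent*, meaning nearly optimal when its predictions are right, and *robust*, meaning competitive whatever they say (Lykouris & Vassilvitskii, 2018; Purohit et al., 2018). Anonymous (2026) studied the model in which each job carries a predicted machine. For small $\varepsilon$, their Dual-Cap algorithm is $(1+\varepsilon)$-consistent and $(1/\varepsilon+O(1))$-robust, and no deterministic algorithm with this consistency has robustness below $\min\{m,1/\varepsilon\}$. Each further digit of accuracy therefore multiplies the worst-case guarantee by ten.

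Their lower bound uses a special order: all jobs of one machine arrive before any job of the others. We ask how much of the price is due to such orders. We keep the model and the worst-case notion of robustness, and measure consistency under a uniformly random order. On many machines, the best consistency at robustness $R$ then improves from $1+\Theta(1/R)$ to $1+R^{-\Theta(R)}$.

Concentration alone does not give this result. Suppose that perfect predictions put many equal jobs on every machine. The first $m$ arrivals behave like balls thrown into bins, so following them gives ratio about $\log m/\log\log m$ on that prefix. An algorithm whose robustness is independent of $m$ must override many correct predictions. Since the makespan is a maximum, it must later compensate for the overrides on every machine, without moving any job. We do this by *lending*: a displaced job is placed where it can stand in for a future job of the same size. When that job arrives, it becomes the displaced job. The process repeats until the original machine has room.

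Our contributions are the following.

- For $m\ge\varepsilon^{-25}$, we give a deterministic algorithm that is $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$-robust in every order. In random order, its expected makespan is at most $1+\varepsilon$ times that of the predicted schedule, whatever the predictions are (Sections 3.2–3.4).
- We prove a matching lower bound for randomized algorithms. A second lower bound, $\Omega(\min\{m,1/(m\varepsilon)\})$, shows that a polynomial threshold on $m$ is necessary (Section 3.5).
- With rejection or with machine speeds, robustness $\Omega(1/\varepsilon)$ remains necessary in random order (Section 4). The two settings of Anonymous (2026) are thus exponentially far apart in random order.

## 2 Related Work

**Scheduling in random order.** Without predictions, Albers & Janke (2020) give a deterministic $1.8478$-competitive algorithm for large $m$ and a deterministic lower bound of $4/3$. When the number of jobs is known, they obtain $1.535$ and a randomized lower bound of $1.043$ (Albers & Janke, 2021). We borrow two ideas from them: reducing the analysis to a likely class of *stable* orders, and saving a few lightly loaded machines for the largest jobs. Molinaro (2017) combines worst-case and random-order guarantees on unrelated machines. His random-order bound has an additive term of $O(\log m/\varepsilon)$ times the largest processing time.

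**Consistency–robustness trade-offs.** The closest work is Anonymous (2026). We use its model, its comparison of actual and predicted loads by total volume, and a variant of its lower-bound instance. Mahdian et al. (2012) gave early trade-offs for online load balancing, and Wei & Zhang (2020) proved lower bounds for ski rental and non-clairvoyant scheduling. Alghouass et al. (2026) find a trade-off of order $1/\varepsilon$ in offline robust scheduling, also for randomized algorithms.

**Predictions in random order.** For bipartite matching, Choo et al. (2024) circumvent an adversarial-order impossibility by testing the advice on early random arrivals; see also Burathep et al. (2025). Our setting adds a different difficulty, since correct advice must also be overridden. Rounding jobs to size classes is standard (Hochbaum & Shmoys, 1987), and placeholders for future items appear in bin packing with predictions (Angelopoulos et al., 2022). We are not aware of an earlier use of the lending mechanism.

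## 3 Optimal Scheduling in Random Order

### 3.1 Problem Setup

An input $I$ is a finite collection of jobs. Each job has a size and a predicted machine in $[m]$, which we call its *label*. Both are fixed before the arrival order is chosen, and both are revealed on arrival. Assignments are irrevocable, and the number $n$ of jobs is unknown. Jobs of size zero can be ignored, so sizes are positive.

The $t$-th arriving job has size $p_t$ and label $h_t$. Following Anonymous (2026), put
$$S_i(t)=\sum_{s\le t:\,h_s=i}p_s,\qquad H_t=\max_i S_i(t),\qquad P_t=\sum_{s\le t}p_s,\qquad B_t=\max\Big\{\max_{s\le t}p_s,\frac{P_t}{m}\Big\}.$$
The predicted makespan $H=H_n$ does not depend on the order, and $B_t\le \mathrm{OPT}(I)\le H$. Predictions are *perfect* if $H=\mathrm{OPT}(I)$.

An algorithm is *$\rho$-robust* if its expected makespan is at most $\rho\,\mathrm{OPT}(I)$ for every input and every order. It is *$\alpha$-consistent in random order* if, on every input with perfect predictions, its expected makespan under a uniformly random order is at most $\alpha\,\mathrm{OPT}(I)$. Let $R^*_{\rm ro}(m,\varepsilon)$ be the infimum robustness of randomized algorithms that are $(1+\varepsilon)$-consistent in random order.

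### 3.2 The Lend-and-Guard Algorithm

The algorithm has two layers. A *lending schedule* on $m$ virtual machines tracks the predicted loads, and raises an *alarm* when it cannot continue. A *guard* copies this schedule to the real machines, and deviates from it for a limited period after each alarm.

**Parameters.** In Sections 3.2–3.4, $\varepsilon$ is below a sufficiently small absolute constant and $m\ge\varepsilon^{-25}$. Let $\delta$ be the largest power of two not exceeding $\varepsilon/\ln(1/\varepsilon)$, so that $m\ge\delta^{-24}$. Set
$$\eta=\delta^{11},\qquad \Lambda=\delta^{-2},\qquad N=\delta^{-14},\qquad M=\delta^{-16}.$$
Let $r\ge129$ be the least integer with
$$\psi:=\Big(\frac{16e}{r-1}\Big)^{r-1}\le\delta^{104},\tag{1}$$
and put $K=4r$. Then $r=O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ and $K\le1/\delta$. The *scale* $b_t$ is the smallest power of two that is at least $B_t$. The virtual machines will obey the cap
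$$T_t=(1+3\delta)\min\{H_t,rb_t\}+4\delta b_t\ \le\ Kb_t/2.$$
All ties are broken in a fixed way.

**Types and windows.** The *type* $x$ of a job of size $p$ is the smallest integer power of $1+\delta$ that is at least $p$. Thus $(1-\delta)x\le p\le x$. Type $x$ is *live* at time $t$ if $x>\delta b_t$. Job $t$ is *large* if its type is live at time $t$, and *small* otherwise. It *overflows* if $S_{h_t}(t)>rb_t$.

Set $n_k=0$ for $k\le0$, $n_1=1$, and $n_{k+1}=n_k+\lceil\eta n_k\rceil$ for $k\ge1$. The $k$-th *window* is $W_k=\{n_{k-1}+1,\dots,n_k\}$.

**Levels.** During $W_k$, the *recorded load* of label $i$ is $S_i(s)$, where $s$ is the later of $n_{k-3}$ and the arrival time of its last processed large job, if any. Its *level* $a_i$ is the recorded load rounded up to a multiple of $\delta^2b_t$. Levels never decrease. Small jobs affect them only after a delay, which lets us identify labels whose levels will stay equal.

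**Pools.** Fix a type $x$ and a window $W_k$. Let $g_x$ be the largest power of two not exceeding $\delta^2x/2$. The *signature* of a label is the pair of recorded loads it would have in $W_k$ and $W_{k+1}$ if it received no large job after time $n_{k-2}$, each rounded up to a multiple of $g_x$. Signatures depend only on the first $n_{k-2}$ jobs.

Each non-overflowing job of type $x$ in $W_{k-1}$ votes for the signature of its label. The *pool* $\Pi(x,k)$ consists of the labels that have the most-voted signature and have so far received no large job after time $n_{k-2}$. It is empty if nobody votes. If somebody votes, then $g_x$ divides $\delta^2b_t$ from then on. Hence, at every time in $W_k\cup W_{k+1}$, all labels of the pool have the same level, called the *level of the pool*.

**The lending schedule.** Each label holds one virtual machine, and labels of equal level may exchange machines. A machine may contain *vacancies*. A vacancy of type $x$ reserves space $x$ for one job of that type. The *booked load* of a machine is its load plus the space of its vacancies.

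A machine is either *free* or marked with one *loan*. A loan belongs to a pool $\Pi(x,k)$ and records that the machine has received a job of type $x$ ahead of time. Cancelling a loan removes only the mark. An alarm ends the current step, discards the current job, empties all virtual machines, and deletes all loans and vacancies. Alarms do not affect levels or pools, which depend only on the job sequence.

**Algorithm 1: Lending schedule.** For job $t\in W_k$ with label $h$ and type $x$:

1. By exchanges within levels, move every loaned machine to a label of its pool other than $h$.
2. Update the levels to the scale $b_t$ and the window $W_k$. Cancel the loans whose type is no longer live. If a loan made in $W_{k-2}$ remains, **alarm**.
3. If the job is small, find the free machine minimizing its booked load minus $\min\{a_i,rb_t\}$, where $i$ is its holder. If this value exceeds $2\delta b_t$, **alarm**. Otherwise place the job there and finish.
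4. If the job is large, apply the first available case. Then update $a_h$ and remove $h$ from the current pools.
   - (a) If $h\in\Pi(x,k-1)$ and this pool has a loan, let $h$ exchange machines with the holder of such a loan, and cancel that loan.
   - (b) If the job overflows, open a vacancy of type $x$ on the machine of $h$.
   - (c) Place the job on the machine of $h$.
5. In cases (a) and (b), the job is still unplaced. If $H_t\le rb_t$, let it replace a vacancy of type $x$. Otherwise designate it as a new loan of $\Pi(x,k)$.
6. If some pool with $q\ge1$ loans, counting the new one, has fewer than $2Mq$ labels, **alarm**. Otherwise, if there is a new loan, place the job on a free machine whose holder is at the level of $\Pi(x,k)$, and mark that machine.

Case (a) is the main step. Label $h$ takes over a machine that already contains a job of the required type, so the arriving job can be used elsewhere.

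**The guard.** Real and virtual machines are paired one-to-one. The *excess* of a real machine is its load minus the load of its partner. Let $y_t=b_s$, where $s\le t$ is the time of the latest alarm, and let $y_t=0$ before the first alarm. Time $t$ is

- *guarded* if $b_t\le\Lambda y_t$,
- *cooling* if $\Lambda y_t<b_t\le\Lambda^2y_t$,
- *normal* otherwise.

A *cooling phase* is a maximal interval of cooling times. An *episode* is a maximal interval of times that are not normal, and it always begins with an alarm. Just before the first job of an episode is placed, the $M$ least-loaded real machines become the *reserve* $Z$. A job is a *record* if fewer than $N$ earlier jobs are at least as large.

**Algorithm 2: Lend-and-Guard.** Run Algorithm 1 on job $t$, and then use the first rule that applies.

- **(R1)** If $t$ is guarded, the job is a record, and some machine in $Z$ has load at most $\min\{S_{h_t}(t-1),2b_t\}+11\delta b_t$, use the most loaded such machine.
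- **(R2)** If $t$ lies in an episode and $p_t\le y_t$, call a machine outside $Z$ *eligible* if its load is at most $\max\{T_t-p_t,\,2P_t/m\}$. Use an eligible machine of least excess.
- **(R3)** Use the partner of the virtual machine $v$ that received the job. In a cooling phase, call a machine of $Z$ *unused* if it has received no job in this phase. If the partner of $v$ is unused, first exchange partners so that $v$ is paired with the least-loaded unused machine.

At an alarm we have $p_t\le b_t=y_t$, so (R3) is never applied to a discarded job.

### 3.3 Feasibility of Lend-and-Guard

The next two lemmas hold for every input and every order. Write $F_t(z)=|\{i:S_i(t)\le z\}|$.

**Lemma 1 (Feasibility of lending).** *Algorithm 1 is well defined. After job $t$, every virtual machine has load at most $T_t$. For each $0\le z\le2b_t$, at least $\min\{F_t(z),M\}$ virtual machines have load at most $z+10\delta b_t$.*

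*Proof sketch.* The booked load of a free machine is bounded in terms of its holder's level alone, so exchanges accumulate no error. Step 6 keeps many free machines at every level that has a loan. Appendix A.1 gives the full proof. □

**Lemma 2 (Feasibility of the guard).** *Algorithm 2 is well defined, and after job $t$:*

1. *every real machine has load at most $Kb_t$;*
2. *if $t$ lies in an episode, every machine outside $Z$ has excess at most $Ky_t$;*
3. *if $t$ is normal, every machine has excess at most $\delta b_t$.*

*Proof sketch.* The total excess is at most $my_t$, so (R2) finds a machine of excess $O(y_t)$. Excess on the reserve stops growing after the guarded times, and is negligible once the scale has grown by another factor $\Lambda$. Appendix A.2 gives the full proof. □

### 3.4 Performance Guarantees

Let $C$ denote the makespan of Algorithm 2.

**Theorem 3 (Consistency and robustness).** *For all sufficiently small $\varepsilon>0$ and all $m\ge\varepsilon^{-25}$, the following hold on every input, with arbitrary predictions. In every order,*
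$$C\le8r\cdot\mathrm{OPT}(I)=O\!\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)\mathrm{OPT}(I).$$
*In uniformly random order,*
$$\mathbb E[C]\le(1+\varepsilon)H\qquad\text{and}\qquad\Pr[C>(1+\varepsilon)H]\le\varepsilon .$$

*Proof sketch.* Robustness is Lemma 2(1). For consistency, first suppose that the average load is at least $H/4$, or that many jobs exceed $H/2$. Up to negligible exceptions, a job then overflows with probability $r^{-\Omega(r)}$. Consequently, a rare type is unlikely to overflow at all, while a frequent type has far more arrivals than loans. In both cases no alarm occurs at a scale that matters. The union bound runs over types and windows rather than machines, which removes the dependence on $m$.

On the remaining inputs, alarms may matter, but they are unlikely to matter early. Only a few records arrive afterwards, and the reserve accommodates them. Every other job has size at most $H/2$ and fits on a lightly loaded machine. Appendix B gives the full proof. □

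As in Anonymous (2026), let $E=H-\mathrm{OPT}(I)$ be the prediction error.

**Corollary 4 (Smoothness).** *In random order,*
$$\frac{\mathbb E[C]}{\mathrm{OPT}(I)}\le\min\Big\{8r,\ (1+\varepsilon)\Big(1+\frac{E}{\mathrm{OPT}(I)}\Big)\Big\}.$$

*Proof.* Divide the bounds of Theorem 3 by $\mathrm{OPT}(I)$. □

**Interpretation.** Any assignment fixed in advance can be matched up to a factor $1+\varepsilon$ under random arrivals, with a sublogarithmic guarantee on every prefix of every order. The result also covers job–label pairs drawn i.i.d. from an unknown distribution, since their order is uniform given the sample.

### 3.5 Lower Bounds and Optimality

Our lower bounds need robustness only in expectation over a random order. Fix a randomized algorithm with this weaker form of $\rho$-robustness. Put $L=\lfloor2\rho\rfloor+1$, so that $3\le L\le3\rho$.

**Lemma 5 (Robustness on a random prefix).** *Conditioned on the first $t$ arrivals forming a given set $J$, the cost after these jobs is less than $L\cdot\mathrm{OPT}(J)$ with probability at least $1/2$.*

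*Proof.* The order of $J$ is uniform, and the algorithm cannot tell whether $J$ is the whole input. Its expected cost at this point is thus at most $\rho\,\mathrm{OPT}(J)$. Apply Markov's inequality. □

**Theorem 6 (Random-order robustness lower bound).** *For all $m\ge2$ and all sufficiently small $\varepsilon$,*
$$R^*_{\rm ro}(m,\varepsilon)=\Omega\!\left(\min\Big\{m,\ \frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}+\frac1{m\varepsilon}\Big\}\right).$$

*Proof.* Suppose the algorithm is $(1+\varepsilon)$-consistent in random order. If $m<2(L+1)$, then $\rho\ge m/8$. Otherwise, consider the following two inputs. In both, every label has total size $1$, so the predictions are perfect and $\mathrm{OPT}=1$.

*First input.* Label 1 has $L+1$ *special* jobs of size $1/(L+1)$. Every other label has $L$ jobs of size $1/L$. Since $L$ and $L+1$ are coprime, a machine of load exactly $1$ contains all special jobs or none. All loads are multiples of $1/(L(L+1))$, and their average is $1$. Separating the special jobs therefore forces makespan at least $1+1/(L(L+1))$.

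There are $mL+1$ jobs. The first $m$ arrivals contain all special jobs with probability at least
$$\Big(\frac{m-L}{mL+1}\Big)^{L+1}\ge(4L)^{-(L+1)}.$$
Such a prefix has optimum at most $1/L$. By Lemma 5, the special jobs are then separated with probability at least $1/2$. Hence
$$\varepsilon\ge\frac{(4L)^{-(L+1)}}{2L(L+1)}\ge(4L)^{-(L+3)},$$
which gives $\rho=\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$.

*Second input.* Label 1 has $mL$ jobs of size $1/(mL)$, and every other label has one unit job. With probability at least $(1-1/L)^L\ge1/4$, the first $L$ arrivals all have label 1. By Lemma 5, they then occupy at least two machines with probability at least $1/2$. In that case some unit job must share its machine, and the makespan is at least $1+1/(mL)$. Hence $\varepsilon\ge1/(8mL)$, and $\rho\ge1/(24m\varepsilon)$. □

**Theorem 7 (Optimality).** *For all sufficiently small $\varepsilon$ and all $m\ge\varepsilon^{-25}$,*
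$$R^*_{\rm ro}(m,\varepsilon)=\Theta\!\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right),$$
*and a deterministic algorithm attains this order.*

*Proof.* Combine Theorems 3 and 6. □

**Interpretation.** The gain comes from the arrival order, and internal randomness cannot replace it. To see this, use the construction of Anonymous (2026): for $L\le m$, present $L$ jobs of size $1/L$ with label 1, followed by one unit job for each other label. The first $L$ jobs are separated with probability at least $1/2$. Consistency in this order therefore requires $\varepsilon\ge1/(2L)$. Thus randomized algorithms that are consistent in every order have $\rho\ge\min\{m/3,1/(6\varepsilon)\}$.

## 4 Scheduling with Rejection or Machine Speeds

With *rejection*, a job may be refused at a penalty revealed on arrival, and the cost is the makespan plus all penalties paid. On *related machines*, a job of size $p$ takes time $p/s$ on a machine of speed $s$. Lemma 5 holds in both models.

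**Theorem 8 (Linear lower bounds in random order).** *In either model, for every $m\ge2$ and $\varepsilon>0$, a randomized algorithm that is $(1+\varepsilon)$-consistent in random order has robustness at least $1/(12\varepsilon)$.*

*Proof.* For rejection, take two unit jobs with penalties $1/L$ and $2$, predicted to different machines. The predictions are perfect, with cost $1$. With probability $1/2$, the job with penalty $1/L$ arrives first. By Lemma 5, it is then rejected with probability at least $1/2$, and the final cost is at least $1+1/L$.

For related machines, give one machine speed $L$ and the others speed $1$. Predict a job of size $L^2$ to the fast machine and a job of size $L$ to a slow one. The predictions are perfect, with makespan $L$. With probability $1/2$, the smaller job arrives first. By Lemma 5, it then goes to the fast machine with probability at least $1/2$, and the final makespan is at least $L+1$.

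In both cases $\varepsilon\ge1/(4L)\ge1/(12\rho)$. □

**Interpretation.** The algorithm of Anonymous (2026) for rejection is $O(1/\varepsilon)$-robust, so it remains optimal up to a constant factor under random arrivals.

## 5 Conclusion

On sufficiently many identical machines, random arrivals reduce the worst-case price of $(1+\varepsilon)$-consistency from $\Theta(1/\varepsilon)$ to $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. No such reduction is possible with rejection or machine speeds.

The result has limitations. Its constants are large, and we have not optimized the exponent $25$; Theorem 6 shows only that it cannot be lowered below $1$. We do not determine $R^*_{\rm ro}$ for smaller $m$. We also do not know whether one algorithm can attain the optimal consistency for random and adversarial orders at the same time.

## A Deferred Proofs for Feasibility (Section 3.3)

### A.1 Feasibility of Lending

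*Proof of Lemma 1.* Put $\varphi_t(a)=(1+3\delta)a+3\delta b_t$. We maintain three invariants after every job.

- **(I1)** Every loan has a live type and was made in the current or previous window. Its holder is at the level of its pool. A pool with $q$ loans has at least $2Mq$ labels.
- **(I2)** For each type, the number of loans is at most the number of vacancies, which is at most the number of overflowing jobs so far.
- **(I3)** The machine held by label $i$ has load at most $T_t$. Its booked load is at most $\varphi_t(a_i)$ if it is free, and at most $\min\{\varphi_t(a_i)+x,T_t\}$ if it has a loan of type $x$.

They hold initially and after an alarm.

*Consequences of (I1).* The types of loans lie in $(\delta b_t,2b_t]$, so at most $M$ pools have loans. Consider a level that contains a loan, and let $q$ be the largest number of loans of a pool at this level. The level has at least $2Mq$ labels and at most $Mq$ loans. Hence
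$$\text{every level containing a loan has at least }M\text{ free machines.}\tag{2}$$
In particular, a free machine exists in Step 3. The same count, including the new loan, provides the machine needed in Step 6.

To execute Step 1, treat the pools in increasing order of their numbers of loans. When a pool with $q$ loans is reached, at most $(M-1)q$ labels have been chosen. The pool thus contains $q$ further labels other than $h$. Each loan stays at its level, so this choice can be realized by exchanges within levels.

*Preservation of (I1) and (I2).* After Step 1, every holder of a loan belongs to the loan's pool. In Step 2 it therefore stays at the level of that pool. In Step 4, only the level of $h$ changes, and $h$ then holds a free machine. Steps 2 and 6 enforce the rest of (I1).

Cases 4(a) and 4(b) each increase the number of vacancies minus the number of loans of type $x$ by one. So a vacancy exists in Step 5. Filling it, or making a new loan, decreases this difference by one. Vacancies are opened only by overflowing jobs. This proves (I2).

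*Preservation of (I3).* Exchanges within a level preserve (I3), as do increases in levels and scales. If Step 2 cancels a loan of type $x$, then $x\le\delta b_t$ and $b_t\ge2b_{t-1}$. Thus $3\delta b_{t-1}+x\le3\delta b_t$, and the machine meets the bound for free machines.

Step 3 leaves booked load at most $\min\{a_i,rb_t\}+3\delta b_t$. This is at most $\varphi_t(a_i)$, and at most $T_t$ because $a_i\le H_t+\delta^2b_t$.

In Step 4, let $a$ and $a'$ be the levels of $h$ before and after the update. We have $a\le S_h(t-1)+\delta^2b_t$, $a'\ge S_h(t)$, and $\delta^2b_t<\delta x$. Hence $a'-a\ge(1-2\delta)x$. Since $(1+3\delta)(1-2\delta)\ge1$,
$$\varphi_t(a)+x\le\varphi_t(a').$$
This gives the required bound on the booked load of the machine of $h$ in all three cases. Actual load is added only in case (c). There $a'\le\min\{H_t,rb_t\}+\delta^2b_t$, so $\varphi_t(a')\le T_t$.

Filling a vacancy does not increase booked load. It happens only when $H_t\le rb_t$, and then all booked loads are at most $T_t$.

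Finally, consider a new loan placed at level $a$. Some non-overflowing job $s\in W_{k-1}$ of type $x$ voted for the pool's signature. By the definition of its first coordinate, $a\le S_{h_s}(s-1)+\delta^2b_t$. Therefore
$$a+(1-2\delta)x\le S_{h_s}(s)\le\min\{H_t,rb_t\},$$
and $\varphi_t(a)+x\le T_t$. This completes the induction.

*The counting bound.* A label with $S_i(t)\le z\le2b_t$ has level at most $z+\delta^2b_t$. Every free machine at such a level has load at most $\varphi_t(z+\delta^2b_t)\le z+10\delta b_t$. Either all $F_t(z)$ of these labels hold free machines, or (2) supplies $M$ such machines. □

### A.2 Feasibility of the Guard

*Proof of Lemma 2.* Before the first alarm, all excesses are zero and Lemma 1 applies. Otherwise, let $s\le t$ be the latest alarm and put $y=b_s$.

*Rules (R1) and (R2).* Rule (R1) produces load at most $4b_t$. For (R2), at least half of the machines have load at most $2P_t/m$. So at least $m/2-M\ge m/3$ machines are eligible, and the resulting load is at most $\max\{T_t,3b_t\}$.

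We next bound the excess produced by (R2). The virtual machines contain exactly the jobs $s+1,\dots,t$. Before the real placement, the total excess is therefore at most $P_s\le my$. An ineligible machine outside $Z$ has load above $T_t-p_t$, and hence excess at least $-y$. The total excess on $Z$ is at least $-MT_t\ge-MK\Lambda^2y\ge-my$. The eligible machines thus have total excess at most $3my$. The chosen machine has excess at most $9y$ before the placement, and at most $10y\le Ky$ after it.

*Excess between alarms.* We use induction on time. Job $s$ is placed by (R1) or (R2), so all loads and excesses are then at most $Ky$. A placement by (R3) adds the same amount to a machine and its partner. The following bounds thus hold until the next alarm.

- Outside $Z$, the excess is at most $Ky$.
- At guarded times, the excess on $Z$ is at most $\max\{Ky,4b_t\}$.
- At later times, the excess of a machine in $Z$ is at most its load at the last guarded time, which is at most $K\Lambda y$. Indeed, it changes partners only while unused, and every job it subsequently receives also goes to its partner.

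*Rule (R3).* When this rule is used, either $p_t>y$ or $t$ is normal. Scales are powers of two, so $b_t\ge2y$. If $t$ is not guarded, then also $b_t\ge2\Lambda y$. Each applicable bound above is therefore at most $Kb_t/2$, and the resulting load is at most $T_t+Kb_t/2\le Kb_t$.

This proves parts 1 and 2. At normal times, every excess is at most $K\Lambda y<Kb_t/\Lambda\le\delta b_t$, which proves part 3. □

## B Deferred Proofs for the Performance Guarantees (Section 3.4)

Fix an input and a uniformly random order. The analysis uses the further constants
$$\theta=\delta^7,\qquad\tau=\delta^{13},\qquad\gamma=\delta^{59},\qquad D=\delta^{-10},\qquad Q=\delta^{-21}.$$

Let $X$ be the sum of a fixed-size uniform sample, drawn without replacement from numbers in $[0,w]$. Then $\operatorname{Var}X\le w\,\mathbb EX$, and Chebyshev's inequality gives
$$\Pr[X\le\mathbb EX/2]\le\frac{4w}{\mathbb EX},\qquad\Pr[X\ge2z]\le\frac wz\quad\text{for }z\ge\mathbb EX.\tag{3}$$
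By Hoeffding (1963, Theorem 4), the expectation of a continuous convex function of $X$ is at most its value under sampling with replacement. Hence the Chernoff bound also applies:
$$\Pr[X\ge zw]\le\Big(\frac{e\,\mathbb EX}{zw}\Big)^z\quad\text{for }z>0.\tag{4}$$

### B.1 Overflowing Jobs

Put $\beta_t=\max\{p_t,\,tH/(16n)\}$. Call job $t$ *suspect* if
$$\sum_{s<t:\,h_s=h_t}\min\{p_s,\beta_t\}>(r-1)\beta_t.$$

**Lemma 9 (Overflow probability).** *If job $t$ overflows and $b_t\ge tH/(16n)$, then it is suspect. Conditioned on arriving at time $t$, a given job of size $p$ is suspect with probability at most $\psi\min\{1,tH/(np)\}$.*

*Proof.* In the first claim, $\beta_t\le b_t$. Every earlier job has $p_s\le b_t$, so $\min\{p_s,\beta_t\}\ge p_s\beta_t/b_t$. The earlier jobs with label $h_t$ have total size above $(r-1)b_t$, and the claim follows.

In the second claim, the earlier jobs are a uniform sample of the other jobs. The truncated sum has mean at most $tH/n$. By (4), the probability is at most
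$$\Big(\frac{e\,tH}{(r-1)n\beta_t}\Big)^{r-1}=\psi\min\Big\{1,\frac{tH}{16np}\Big\}^{r-1}\le\psi\min\Big\{1,\frac{tH}{np}\Big\}.\qquad\square$$

### B.2 Pools of Frequent Types

Call a type $x$ *relevant* if it occurs in the input and $x>\delta\theta H$. There are at most $\delta^{-2}$ relevant types. Call a job *sizable* if its size is at least $H/D$. Jobs of relevant types are sizable, and each label has at most $D$ sizable jobs. Let $c_x$ be the number of jobs of type $x$, and put $\nu_{x,k}=c_xn_k/n$.

**Lemma 10 (Reliability of a pool).** *Let $x$ be relevant, $n_{k+1}\le n/2$, and $\nu=\nu_{x,k}$. With probability at least $1-\delta^{-64}/\nu$, the following implication holds. If at most $\gamma\nu$ jobs of type $x$ overflow in $W_{k-1}$, then:*

1. *$\Pi(x,k)$ has at least $2M\gamma\nu$ labels throughout $W_k\cup W_{k+1}$;*
2. *at least $\gamma\nu$ jobs of type $x$ arrive in $W_{k+1}$ while their label is in $\Pi(x,k)$.*

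*Proof.* We may assume $\nu\ge\delta^{-64}$. Then $n_{k-2}\ge n_k/4\ge\nu/4\ge1/\eta$. Each of the three windows $W_{k-1},W_k,W_{k+1}$ therefore has length between $\eta n_k/4$ and $2\eta n_k$. Put $f=\eta n_k/n$, so that $fD\le\delta$. All probability estimates below use (3) with $w=1$.

*Conditioning.* Except with probability $O(1/\nu)$, some job of type $x$ arrives by time $n_{k-2}$, and $c\ge c_x/4$ such jobs arrive later. Condition on any such prefix of length $n_{k-2}$. The remaining $u\ge n/2$ jobs are in uniform order, and all signatures are fixed. Since $g_x\ge\delta^{10}H/4$, there are at most $(H/g_x+2)^2\le Q$ signatures. From now on $b_t\ge x/2$. Every later large job thus has size at least $\delta x/4$, and is sizable.

*The vote.* The expected number of jobs of type $x$ in $W_{k-1}$ is $\mu\ge\eta\nu/16$. Call a signature *rare* if its labels carry fewer than $c/(8Q)$ of the remaining jobs of type $x$. Except with probability $O(Q^2/\mu)$, at least $\mu/2$ jobs of type $x$ arrive in $W_{k-1}$, and each rare signature accounts for fewer than $\mu/(4Q)$ of them. If at most $\gamma\nu\le\mu/4$ of these jobs overflow, there are at least $\mu/4$ votes. The winner has at least $\mu/(4Q)$ votes, so it is not rare.

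*A signature that is not rare.* Fix such a signature, without conditioning on the vote. Choose $d=\lceil c/(8QD)\rceil$ of its labels that have a remaining job of type $x$. For each, choose one such job as its *representative*. We have
$$d\le u/2,\qquad fd\ge\frac{\eta\nu}{32QD}.$$

The chosen labels have at most $dD$ sizable jobs. The expected number of these in the three windows is at most $12fdD\le d/4$. Except with probability $4/d$, at least $d/2$ chosen labels therefore receive no large job in these windows.

Let $X$ be the number of representatives arriving in $W_{k+1}$. Its mean is at least $fd/4$, so $X\ge fd/8$ except with probability $16/(fd)$. Now condition on the positions of all representatives. At least $u/2\ge n/4$ positions remain. The $X$ labels in question have at most $XD$ other sizable jobs, and the expected number of those in the three windows is at most $24fXD\le X/4$. Except with probability $4/X$, at least $X/2\ge fd/16$ of these labels receive no other large job in the three windows. If the signature wins, they are in the pool when their representatives arrive.

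Both conclusions now follow from
$$\frac d2\ge\frac{fd}{16}\ge\frac{\delta^{42}\nu}{512}\ge2M\gamma\nu.$$
After a union bound over signatures, the total failure probability is $O(Q^2D/(\eta\nu))\le\delta^{-64}/\nu$. □

### B.3 Stable Orders

Fix a set of $N$ largest jobs, or all jobs if $n<N$. Let $U_{x,k}$ count the suspect jobs of type $x$ among the first $n_k$ arrivals. An order is *stable* if it has the following properties.

- **(S1)** One of the fixed largest jobs arrives by time $\lfloor\tau n\rfloor+1$.
- **(S2)** Fewer than $M$ records arrive after time $\tau n$.
- **(S3)** If $P_n\ge mH/4$, then $P_t\ge tP_n/(4n)$ for all $t>\tau n$.
- **(S4)** Every interval of at most $3\lceil\eta n\rceil$ jobs has total size at most $16\eta mH$.
- **(S5)** The first $\lfloor\tau n\rfloor$ jobs and all suspect jobs together have size at most $\delta^{11}mH$.
- **(S6)** For every relevant $x$ and every window $W_k$ containing a time at most $n/8$, either $U_{x,k}=0$, or both $U_{x,k}\le\gamma\nu_{x,k}$ and the implication of Lemma 10 hold.

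**Lemma 11 (Most orders are stable).** *A uniformly random order is stable with probability at least $1-6\delta$.*

*Proof.* We show that each property fails with probability at most $\delta$.

(S1) The failure probability is at most $(1-\tau)^N\le e^{-1/\delta}$.

(S2) Given the set of the first $t$ jobs, at most $N$ of them would be records if they came last. The expected count is thus at most $\sum_{\tau n<t\le n}N/t\le N(1+\ln(1/\tau))\le\delta M$. Apply Markov's inequality.

(S3) At the time $t=2^j(\lfloor\tau n\rfloor+1)\le n$, (3) with $w=H$ gives $P_t\ge tP_n/(2n)$ except with probability $16/(2^j\tau m)$. These probabilities sum to at most $32/(\tau m)\le\delta$. Monotonicity of $P_t$ covers the other times.

(S4) Split the sequence into at most $1/\eta$ blocks of length $\lceil\eta n\rceil$, the last possibly shorter. Each has expected size at most $\eta mH+H\le2\eta mH$. By (3), all have size at most $4\eta mH$, except with probability $1/(2\eta^2m)\le\delta$. Each interval in (S4) meets at most four blocks.

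(S5) By Lemma 9, the expected size is at most $(\tau+\psi)mH\le2\delta^{13}mH$. Apply Markov's inequality.

(S6) The windows in question satisfy $n_{k+1}\le n/2$. Write $\nu=\nu_{x,k}$ and $\sigma_k=\psi Dn_k/n$. Lemma 9 gives $\mathbb EU_{x,k}\le\sigma_k\nu$. By Markov's inequality and Lemma 10, the pair $(x,k)$ violates (S6) with probability at most
$$\frac{\sigma_k}{\gamma}+\min\Big\{\sigma_k\nu,\ \frac{\delta^{-64}}{\nu}\Big\}\le\frac{\sigma_k}{\gamma}+\sqrt{\sigma_k\delta^{-64}}\le2\delta^{15}\sqrt{n_k/n}.$$
The last step uses (1), and the resulting bound does not depend on how frequent the type is. Since $n_{k+1}\ge(1+\eta)n_k$, the terms $\sqrt{n_k/n}$ sum to at most $3/\eta$. Summing also over the relevant types gives at most $6\delta^{15-11-2}\le\delta$. □

### B.4 Alarms in Stable Orders

Call the input *dense* if $P_n\ge mH/4$ or at least $N$ jobs have size above $H/2$. Call an alarm at time $t$ *significant* if $b_t\ge\theta H$.

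**Lemma 12 (Significant alarms).** *In a stable order, no significant alarm occurs at a time $t\le\tau n$. If the input is dense, no significant alarm occurs at all.*

*Proof.* For a dense input, (S3) or (S1) gives
$$b_s\ge\frac{sH}{16n}\qquad\text{for all }s>\tau n.\tag{5}$$
In particular, $H_s\le rb_s$ for $s>n/8$, so no loan is designated after time $n/8$.

Fix $t$ with $b_t\ge\theta H$, and assume that $t\le\tau n$ or that the input is dense. Every occurring type that is live at time $t$ is relevant. If job $s\le\tau n$ has a relevant type, then $b_s\ge p_s\ge H/D\ge sH/(16n)$. By Lemma 9 and (5), an overflowing job $s\le t$ is therefore suspect whenever its type is relevant or $s>\tau n$.

*Steps 2 and 6.* An alarm here concerns a pool $\Pi(x,k)$ of live type that has, or is about to get, a loan. Its loans are designated in $W_k$, so $W_k$ contains a time at most $n/8$. By (I2) and its proof, the number of these loans, including a new one, is at most the number of overflowing jobs of type $x$ up to time $\min\{t,n_k\}$. This number is at most $U_{x,k}$.

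Thus $U_{x,k}\ge1$, and (S6) gives $U_{x,k}\le\gamma\nu_{x,k}$. The hypothesis of the implication in Lemma 10 is met, so both conclusions hold. The first excludes an alarm in Step 6. By the second, case 4(a) cancels every remaining loan of the pool by the end of $W_{k+1}$. This excludes an alarm in Step 2.

*Step 3.* Let $t\in W_k$, and let $\omega$ be the total size of the overflowing jobs up to time $t$. By (S5), $\omega\le\delta^{11}mH$. We use three estimates.

- By (I2), the total booked load is at most $P_t+2\omega$.
- By (I2), the number of loans is at most $2\omega/(\delta b_t)\le m/2$, since jobs of live types have size above $\delta b_t/2$.
- The non-overflowing jobs of label $i$ up to time $n_{k-3}$ have total size at most $\min\{a_i,rb_t\}$. Hence $\sum_i\min\{a_i,rb_t\}\ge P_{n_{k-3}}-\omega$.

With (S4), the values compared in Step 3 sum over the free machines to at most
$$(P_t-P_{n_{k-3}})+3\omega+\frac{2\omega}{\delta b_t}\,rb_t\le16\eta mH+\delta^{-2}\omega\le\delta^8mH\le\delta mb_t.$$
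At least $m/2$ machines are free, so the minimum value is at most $2\delta b_t$. □

### B.5 The Makespan in Stable Orders

**Lemma 13 (Stable orders are scheduled well).** *In a stable order, $C\le(1+22\delta)H$.*

*Proof.* We bound the load of the machine that receives job $t$, just after the placement. Since $b_t\le2H$, we have $T_t\le(1+11\delta)H$.

If $b_t<\delta H$, Lemma 2(1) bounds the load by $H$. If $t$ is normal, Lemma 2(3) bounds it by $T_t+\delta b_t\le(1+13\delta)H$. So assume that $b_t\ge\delta H$ and that $t$ lies in an episode, which starts at time $t_0$.

At any time of an episode before the first significant alarm, the scale is at most $\Lambda^2\theta H=\delta^3H$, and all loads are at most $\delta^2H$. Hence a first significant alarm has occurred at some time $t^*\le t$. By Lemma 12, $t^*>\tau n$ and the input is not dense. In particular, $2P_t/m\le H/2$.

A non-record has at least $N$ other jobs at least as large. Its size is thus at most $H/2$, and at most the size of the job in (S1). So every non-record $s\ge t^*$ has $p_s\le b_{t^*}\le y_s$, and within an episode it is placed outside $Z$ by (R2). By (S2), some machine of $Z$ receives no job from time $\max\{t_0,t^*\}$ through time $t-1$. Call it the *spare*. Its load is at most $\delta b_t$ in each of the following cases.

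- (A) $t_0<t^*$. Then time $t^*-1$ lies in the episode, so the spare has load at most $\delta^2H\le\delta b_t$.
- (B) $t_0\ge t^*$, and some time in $[t_0,t]$ is cooling. The machines of $Z$ start the episode with loads at most $2P_{t_0-1}/m\le2b_{t_0}$, and $b_t>\Lambda b_{t_0}$.

**Claim.** *If $t$ is guarded and job $t$ is a record, then (R1) applies.*

In cases (A) and (B), the spare qualifies. Otherwise $t_0\ge t^*$, and all times in $[t_0,t]$ are guarded. We show by induction that (R1) places every record in this interval.

At a given moment, let $j<M$ be the number of records placed in the episode, let $b$ be the scale, and put $\xi=11\delta b$. Let $G(z)$ count the machines of $Z$ with load at most $z$, and let $F(z)$ count the labels with predicted load at most $z$. We maintain
$$G(z+\xi)\ge\min\{F(z),M-j\}\qquad\text{for all }z\ge0.\tag{6}$$

At the start of the episode, (6) is trivial if $t_0=1$. Otherwise time $t_0-1$ is normal. For $z\le2b_{t_0-1}$, (6) follows from Lemma 1, Lemma 2(3), and the choice of $Z$. For larger $z$, all of $Z$ is counted. Growth of the scale preserves (6). So do non-records, which leave $G$ unchanged and can only decrease $F$.

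Now let a record of size $p$ arrive, and let $S$ be the predicted load of its label before the arrival. At least $M-j$ machines of $Z$ have received no job in the episode, and these have load at most $2b$. Together with (6), this shows that the number of machines qualifying in (R1) is at least
$$\min\{F(S),M-j\}\ge1.$$
Let $\ell$ be the load of the chosen machine. The value $G(z+\xi)$ drops, by one, only if $\ell\le z+\xi<\ell+p$. Since $\ell\le S+\xi$, such a $z$ satisfies $z<S+p$.

If $z\ge S$, then $F(z)$ also drops by one, and (6) holds with $j+1$. If $z<S$, then before the placement every qualifying machine is counted in $G(z+\xi)$, because $\ell$ is the largest qualifying load. Hence $G(z+\xi)$ was at least $\min\{F(S),M-j\}\ge\min\{F(z)+1,M-j\}$, and again (6) holds with $j+1$. This proves the claim.

It remains to check the three rules.

*Rule (R1).* The resulting load is at most $S_{h_t}(t)+11\delta b_t\le(1+22\delta)H$.

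*Rule (R2).* By the claim, the job is a non-record or $t$ is cooling. In the second case, $p_t\le y_t<b_t/\Lambda$. In both cases $p_t\le H/2$, and the resulting load is at most $\max\{T_t,\,2P_t/m+p_t\}\le(1+11\delta)H$.

*Rule (R3).* The job is a record, so $t$ is cooling by the claim. Outside $Z$, Lemma 2(2) bounds the load by $T_t+Ky_t\le T_t+\delta b_t$. Suppose instead that the machine is in $Z$. Case (A) or (B) holds, and the spare has been unused so far in the current cooling phase. Just before the chosen machine received its first job of this phase, its load was therefore at most that of the spare, which is at most $\delta b_t$. All jobs it has received since then lie on its partner. Its load is again at most $T_t+\delta b_t\le(1+13\delta)H$. □

### B.6 Consistency and Robustness

*Proof of Theorem 3.* In every order, Lemma 2(1) gives
$$C\le Kb_n\le8rB_n\le8r\,\mathrm{OPT}(I)\le8rH.$$
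By Lemmas 11 and 13, $C\le(1+22\delta)H$ with probability at least $1-6\delta$. Therefore
$$\mathbb E[C]\le\big(1+(22+48r)\delta\big)H.$$
Since $\delta\le\varepsilon/\ln(1/\varepsilon)$ and $r=o(\ln(1/\varepsilon))$, we have $(22+48r)\delta\le\varepsilon$ for all sufficiently small $\varepsilon$. Both random-order bounds follow. □
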